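# Saturated Particle Filter: A Short Proof of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stano, Lendek and Babuška showed that their improved Saturated Particle Filter, which discards a small part of the posterior mass before resampling, converges almost surely to the true posterior. We give a short, self-contained proof, consisting of one elementary lemma and an induction on time. The setting is theirs: the state is scalar, the likelihood is bounded and strictly positive, and resampling is multinomial at every step. The detection function must keep a margin independent of the number $N$ of particles, which their rescaling rule provides for a base function bounded by one. No continuity or Feller assumption is needed. If at most mass $N^{-1/2}$ is discarded, the error for a fixed time and a bounded test function is almost surely $O(\sqrt{\log N/N})$. Two examples show that the margin condition cannot be omitted.**

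## I. INTRODUCTION

Many estimation problems concern a quantity that evolves randomly, cannot exceed a physical limit, and is observed through noise. Its posterior distribution obeys the Bayes recursion, which rarely has a closed-form solution. The Particle Filter (PF) [1] replaces the posterior by $N$ random samples. The Saturated Particle Filter (SPF) [2] adapts the PF to states that reach their limit with positive probability. It uses a *detection function* of the newest measurement to change the probability with which a particle is sent to the limit.

In [3], Stano, Lendek and Babuška introduced the improved SPF (iSPF), which discards particles of total weight at most $N^{-1/2}$ before resampling. Their main result [3, Theorem 3] is that the iSPF converges almost surely as $N\to\infty$. Its proof has five lemmas. Three concern the regularity of the importance kernel and the weights, and two lead to a fourth-moment bound for the biased resampling step. The conclusion is then drawn from a general theorem of Crisan and Doucet [4].

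Induction over the stages of a PF is the standard route to its convergence [4]–[6]. The closest argument to ours is that of Douc, Garivier, Moulines and Olsson [7], who carry exponential tail bounds through the induction with the help of a separate inequality for ratios. Uncorrected changes to a small part of the sample have also been studied. Koblents and Míguez [8] clip the largest weights, and Akyildiz and Míguez [9] move up to $\sqrt N$ particles and propagate $L^p$ bounds. Del Moral and Gerber [10] treat the harder question of how local errors accumulate over long horizons.

In this paper we prove the theorem of [3] directly, for bounded positive likelihoods and under the restriction on the detection function that is built into the iSPF. The proof rests on three observations.

1. The rescaling of the detection function bounds the weights uniformly in $N$, however close the saturation probabilities are to $0$ or $1$.
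2. The importance kernel cancels from the conditional mean of a weighted particle, so its regularity is irrelevant.
3. Discarding is a deterministic perturbation of the measure being sampled, so it need not enter any moment computation.

We pass to almost sure statements at each sampling step. No moment or tail bound is then carried through time, and normalization is just the limit of a quotient. The tools are classical. Lemma 1 is the exponential-moment method, as in [11]. The margin condition below makes the importance kernel a defensive mixture in the sense of [12]. The effect of discarding is also estimated in [3, Lemma 4], and we rederive it in one line. None of these works is used as a black box.

Section II defines the model and the filter. Section III contains the proof and discusses its hypotheses. Section IV is a summary.

## II. PRELIMINARIES

All functions and selection rules are Borel measurable. We write $\mu(\varphi)=\int\varphi\,d\mu$.

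### A. Saturated systems

*Definition 1 (Saturated system):* The state $x_k\in\mathbb R_+$ and the observation $y_k$ satisfy

$$x_{k+1}=\min\big(F_k(x_k,w_k),\,C(x_k)\big),\qquad y_k=h_k(x_k)+v_k, \tag{1}$$

where $x_0\sim p_0$ and the noises $w_k,v_k$ are all independent.

The observations are fixed, and $g_k(x)$ is the likelihood of $y_k$ at the state $x$. The probability of saturation is $q_k(x)=\mathbb P(F_k(x,w_k)\ge C(x))$. Let $U_k(\cdot|x)$ be the law of $F_k(x,w_k)$ given $F_k(x,w_k)<C(x)$, or $\delta_0$ if $q_k(x)=1$. The transition kernel is thus $K_k(\cdot|x)=q_k(x)\delta_{C(x)}+(1-q_k(x))U_k(\cdot|x)$. Put

$$Q_k\varphi(x):=q_k(x)\,(g_{k+1}\varphi)(C(x))+(1-q_k(x))\int g_{k+1}\varphi\;dU_k(\cdot|x). \tag{2}$$

The true posteriors $\pi_k$, written $\pi_{k|k}$ in [3], are given by the Bayes recursion

$$\pi_0=p_0,\qquad \pi_{k+1}(\varphi)=\frac{\pi_k(Q_k\varphi)}{\pi_k(Q_k1)}. \tag{3}$$

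### B. Saturated Particle Filter

Let $N\ge2$ and $\tilde\epsilon_N\in[0,1)$. The filter starts from independent samples $x_0^1,\dots,x_0^N$ of $p_0$, and its estimate at time $k$ is $\pi_k^N=\frac1N\sum_i\delta_{x_k^i}$. The detection function $\alpha_k:\mathbb R\to\mathbb R$ may depend on $N$ and on the run up to time $k$. It defines the updated probability of saturation

$$q_k^\alpha(x):=q_k(x)+\alpha_k\big(y_{k+1}-h_{k+1}(C(x))\big),\quad\text{clipped to }[0,1].$$

---
**Algorithm 1** One step of the filter

1. *Parents.* Either set $\xi^i=x_k^i$ for all $i$, or draw $\xi^1,\dots,\xi^N$ independently from $\pi_k^N$.
2. *Prediction.* Independently for each $i$, with $q=q_k(\xi^i)$ and $q^\alpha=q_k^\alpha(\xi^i)$:
   - with probability $q^\alpha$, set $X^i=C(\xi^i)$ and $W^i=g_{k+1}(X^i)\,q/q^\alpha$;
   - otherwise, draw $X^i\sim U_k(\cdot|\xi^i)$ and set $W^i=g_{k+1}(X^i)\,(1-q)/(1-q^\alpha)$.
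3. *Update.* Set $\nu=\sum_iW^i\delta_{X^i}\big/\sum_iW^i$. If all weights vanish, use equal weights.
4. *Resampling.* Select a set $D$ with $\nu(D)\ge1-\tilde\epsilon_N$. Draw $x_{k+1}^1,\dots,x_{k+1}^N$ independently from $\nu(\cdot\,|D)$.

---

The first choice of parents is that of [3, Algorithm 3]. The second is the operator form [3, Eq. (24)], with each weight evaluated at the particle's own parent.

The SPF with standard resampling has $D=\mathbb R_+$ and $\tilde\epsilon_N=0$. The iSPF has $\tilde\epsilon_N=N^{-1/2}$ and $D=\{\epsilon_0<q_{k+1}<1-\epsilon_0\}$, where $\epsilon_0$ is made as large as the constraint on $\nu(D)$ allows. We use only that constraint. Hence conventions about endpoints do not matter, and one may take $D=\mathbb R_+$ when no $\epsilon_0>0$ is admissible.

*Definition 2 (Margin condition):* The filter satisfies the *margin condition* if there is an $\epsilon>0$, independent of $N$, such that at every particle $x_k^i$

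$$q_k^\alpha\ge\epsilon\,q_k\qquad\text{and}\qquad1-q_k^\alpha\ge\epsilon\,(1-q_k). \tag{4}$$

The iSPF satisfies this condition by construction. It fixes $\epsilon\in(0,1)$ and rescales a base detection function, bounded by one in absolute value, so that

$$-(1-\epsilon)\min_iq_k(x_k^i)\;\le\;\alpha_k\;\le\;(1-\epsilon)\big(1-\max_iq_k(x_k^i)\big); \tag{5}$$

see [3, Eqs. (44), (76)]. At every particle, (5) gives $-(1-\epsilon)q_k\le q_k^\alpha-q_k\le(1-\epsilon)(1-q_k)$, which is (4).

## III. ASYMPTOTIC PROPERTIES UNDER STANDARD AND IMPROVED RESAMPLING

### A. Theoretical results

The runs for different $N$ are defined on a common probability space, with any dependence between them. One lemma handles every random step of the filter.

*Lemma 1:* For each $N\ge2$, let $Z_N^1,\dots,Z_N^N$ be independent given a $\sigma$-algebra $\mathcal F_N$, and bounded by a constant that does not depend on $N$. Then, almost surely,

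$$S_N:=\sum_{i=1}^N\big(Z_N^i-\mathbb E[Z_N^i|\mathcal F_N]\big)=O\big(\sqrt{N\log N}\big).$$

*Proof:* Rescale so that the summands lie in $[-1,1]$, and put $\lambda=\sqrt{\log N/N}\le1$. The summands are conditionally independent and centered, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence

$$\mathbb E\,e^{\pm\lambda S_N}\le(1+\lambda^2)^N\le e^{N\lambda^2}=N.$$

The series $\sum_NN^{-3}e^{\lambda|S_N|}$ therefore has finite mean and converges almost surely. Its terms are eventually below $1$, which says that $|S_N|<3\sqrt{N\log N}$. ■

*Theorem 1 (Convergence of the SPF and the iSPF):* Assume that each $g_k$ is bounded and strictly positive, that the margin condition (4) holds, and that $\tilde\epsilon_N\to0$. Then, for every $k$ and every bounded Borel function $\varphi$,

$$\pi_k^N(\varphi)-\pi_k(\varphi)=O\Big(\tilde\epsilon_N+\sqrt{\log N/N}\Big)\quad\text{almost surely.} \tag{6}$$

Moreover, with probability one, $\pi_k^N$ converges weakly to $\pi_k$.

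*Proof:* Write $a_N\simeq b_N$ if $a_N-b_N$ is almost surely of the order in (6). For $k=0$, (6) follows from Lemma 1. Suppose that it holds at time $k$ for all bounded Borel functions.

*Prediction.* By (4), $0\le W^i\le\|g_{k+1}\|_\infty/\epsilon$. The probability of each branch in step 2 cancels the denominator of its weight, so given the parent, $W^i\varphi(X^i)$ has mean $Q_k\varphi(\xi^i)$. (By (4), a branch of probability zero also has coefficient zero in (2).) Given the run up to time $k$, the pairs $(X^i,W^i)$ are independent and the parents have average law $\pi_k^N$. Lemma 1 gives

$$\frac1N\sum_iW^i\varphi(X^i)\simeq\pi_k^N(Q_k\varphi). \tag{7}$$

*Resampling.* Let $m$ be the mean of $\varphi$ under $\nu(\cdot\,|D)$. Since $\varphi-m$ has $\nu$-integral zero over $D$,

$$|\nu(\varphi)-m|=\Big|\int_{D^c}(\varphi-m)\,d\nu\Big|\le2\|\varphi\|_\infty\,\tilde\epsilon_N.$$

Given $\nu$ and $D$, the values $\varphi(x_{k+1}^i)$ are independent with mean $m$. Lemma 1 gives

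$$\pi_{k+1}^N(\varphi)\simeq m\simeq\nu(\varphi). \tag{8}$$

*Conclusion.* By the induction hypothesis, $\pi_k^N(Q_k\varphi)\simeq\pi_k(Q_k\varphi)$. For $\varphi=1$ this limit is positive. So, almost surely, the weights do not all vanish when $N$ is large, and (8), (7) and (3) give

$$\pi_{k+1}^N(\varphi)\simeq\frac{\frac1N\sum_iW^i\varphi(X^i)}{\frac1N\sum_iW^i}\simeq\frac{\pi_k(Q_k\varphi)}{\pi_k(Q_k1)}=\pi_{k+1}(\varphi).$$

This proves (6). Now apply (6) to the indicators of $[0,r]$ with $r$ rational. Outside a single null set, the distribution functions converge at all rationals. By monotonicity they converge at all continuity points of the limit, which is weak convergence. ■

### B. Practical considerations

The proof is complete. We now compare the result with the statements in [3] and examine its hypotheses.

*1) Relation to the original theorems:* The choice $\tilde\epsilon_N=N^{-1/2}$ gives [3, Theorem 3]. The Feller hypothesis and all the continuity hypotheses of that theorem have been dropped. For instance, the base detection function [3, Eq. (81)], which has a jump, is admissible here.

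The choice $\tilde\epsilon_N=0$ gives [3, Theorem 2], with the bound on $\alpha$ in the form [3, Eq. (38)] that its proof uses. That bound yields $\epsilon\le q_k^\alpha\le1-\epsilon$, and hence (4).

These theorems can also be read as statements about a single step. The input $\pi_k^N$ is then any random probability measure that converges weakly to $\pi_k$ almost surely, the parents are drawn from it, and (4) holds at the parents. Our proof covers this reading under the hypotheses of [3], because (7) and (8) do not depend on how the input was produced.

Indeed, if $K_k$ is Feller and $g_{k+1}$ is continuous, then $Q_k\varphi$ is bounded and continuous whenever $\varphi$ is. So $\pi_k^N(Q_k\varphi)\to\pi_k(Q_k\varphi)$, and the same quotient gives $\pi_{k+1}^N(\varphi)\to\pi_{k+1}(\varphi)$ almost surely. For weak convergence, replace the indicators by the functions that equal $1$ on $[0,r]$, equal $0$ on $[s,\infty)$ and are linear in between, with $r<s$ rational.

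If the Feller property is imposed on the unsaturated kernel instead, it passes to $K_k$ when $C$ is continuous. This is because $\varphi(\min(z,C(x_n)))\to\varphi(\min(z,C(x)))$ uniformly in $z$ as $x_n\to x$.

*2) The margin condition:* The numbered hypotheses of [3, Theorem 3] contain no bound on the detection function. Such a bound enters through the construction of the filter and is invoked in the proof. The following examples show that it must be regarded as part of the statement.

Let $x_0$ be exponential with mean $1$. Let $F_k(x,w)=x+w$, where $w$ has density $1-|w-1|$ on $[0,2]$, and let $C(x)=x+1$. Take $h_k(x)=x$, observation noise with density $\frac12e^{-|v|}$, and $y_1=0$. This model meets the smoothness hypotheses of [3]. We have $q_k\equiv\frac12$, so nothing is discarded. Also $g_1(x)=\frac12e^{-x}$, and the detection function is evaluated at $-(x+1)$.

*Example 1 (No bound):* Let $\alpha(z)=z$. Then $q_0^\alpha\equiv0$, no particle saturates, and $W^i=g_1(X^i)/2$. By Lemma 1 and (8), $\pi_1^N$ converges almost surely to the posterior conditioned on no saturation. Saturated states lie in $[1,\infty)$, and both saturation and the event $\{x_1<1\}$ have positive posterior probability. The limit therefore gives $[0,1)$ more mass than $\pi_1$ does.

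The same wrong limit arises for $\alpha(z)=(\frac12-N^{-3})\max(-1,\min(1,z))$, whose margin is positive but depends on $N$. Here some particle saturates with probability at most $N^{-2}$, so almost surely none does for large $N$.

*Example 2 (A strict bound without a margin):* Let $\alpha(z)=\frac12(e^{4\min(z,0)}-1)$. Then $-\frac12<\alpha<\frac12$, which is the strict bound [3, Eq. (37)], but there is no uniform margin. Take the runs for different $N$ to be independent. We use the mechanism behind Erdős's converse to the Hsu–Robbins theorem [13].

A parent $x$ saturates with probability $\frac12e^{-4(x+1)}$, and its child $X=x+1$ then has weight $\frac12e^{3X}$. Call a child *heavy* if it saturates and $X\ge t_N:=\frac13\log(2N)$. A heavy child has weight at least $N$.

Given the parents, the children are heavy independently, with probabilities $p_i\le1/N$. So at least one is heavy with conditional probability at least $\frac12\sum_ip_i$. For large $N$,

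$$\mathbb E\,p_i=\int_{t_N-1}^\infty\tfrac12e^{-4(x+1)}e^{-x}\,dx=\tfrac e{10}(2N)^{-5/3}.$$

Since $\sum_NN^{-2/3}=\infty$, the second Borel–Cantelli lemma gives a heavy child for infinitely many $N$, almost surely.

For a fixed integer $R$, the variables $W^i\mathbf 1\{X^i\le R\}$ are uniformly bounded and have conditional mean at most $\frac12$. By Lemma 1 their sum is at most $(\frac12+o(1))N$. Comparing this with the weight of a heavy child and using (8), we get $\liminf_N\pi_1^N([0,R])\le\frac13$ for every $R$, almost surely. Thus $\pi_1^N$ has no weak limit.

*3) Scope:* Like [3, Theorem 3], Theorem 1 concerns a fixed time $k$ and multinomial resampling at every step. It makes no claim about the implementation in [3, Algorithm 5], which uses an effective-sample-size test and systematic resampling.

## IV. SUMMARY

With bounded positive likelihoods, the margin condition and a vanishing discarded mass, the SPF and the iSPF converge almost surely for the same reason. Each sampling step produces an average of bounded, conditionally independent variables, and Lemma 1 replaces that average by its conditional mean. Discarding moves this mean by at most $2\|\varphi\|_\infty\tilde\epsilon_N$. What remains is the Bayes recursion. The argument needs no smoothness of the model and also gives the rate (6).

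## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $C$, $g_k$, $\alpha_k$ | saturation limit, likelihood, detection function |
| $q_k$, $q_k^\alpha$ | probability of saturation, before and after detection |
| $K_k$, $U_k$ | transition kernel, and the same kernel given no saturation |
| $Q_k$ | unnormalized Bayes operator (2) |
| $\pi_k$, $\pi_k^N$ | true posterior and its particle approximation |
| $\xi^i$, $X^i$, $W^i$ | parent, child and weight |
| $\nu$, $D$ | weighted sample and retained set |
| $\epsilon$, $\tilde\epsilon_N$ | margin, and bound on the discarded mass |
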